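# The Largest Gain from Opportunistic Link Scheduling, Power Control, and Routing over Independent Rayleigh Fading Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much throughput a centralized scheduler can gain by observing every channel of a multi-hop wireless network. The network has $L$ links, arbitrary mean gains, independent Rayleigh fading, fixed noise powers, and peak power limits. Each node transmits on one link at a time, and rates are concave functions of the SINR. We show that any opportunistic policy can be emulated by a blind policy, whose powers do not depend on the fading, with every end-to-end throughput reduced by a factor of at most $(c+o(1))\ln^2L/\ln\ln L$. Here $c=1/2$ if each node receives on one link at a time, and $c=e/4$ in general. For rates linear in the SINR both constants are exact. The first is attained by a downlink and the second by a code-division uplink. In the upper bounds, $L$ can be replaced by the reuse factor of the network, which may stay bounded as the network grows.

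## 1 Introduction

Lin and Cruz [10] extended joint link scheduling, power control, and routing from static channels [2] to time varying channels. Their scheduler is centralized and observes the gain from every transmitter to every receiver. Their numerical example combines peak power limits, a rate linear in the *signal to interference and noise ratio* (SINR), and exponential fading on direct and interfering paths. So much *channel state information* (CSI) is expensive to collect, and it is natural to ask for the most that it can be worth.

Several studies treat special topologies. In one Rayleigh fading cell with $L$ identical users, serving the best user multiplies the received power by about $\ln L$ [12]. Gesbert and Kountouris [7] obtained the same SINR growth for a fixed number of symmetric cells. When all gains are identically distributed, Ebrahimi et al. [5] showed that the best sum of Shannon rates grows like $\ln L$ and is reached using direct gains only. Ebrahimi and Khandani [4] added a threshold on the cross gains and obtained a throughput of order $\ln L/\ln\ln L$ in the noise limited regime.

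For arbitrary topologies and fixed-rate links, Dams et al. [3] and Halldórsson and Tonoyan [8] showed that Rayleigh fading changes capacity little when the scheduler cannot observe it. The latter authors also evaluated the benefit of observed random gains for co-located links. These results do not determine how far an informed scheduler can get ahead on an arbitrary topology.

In this paper we determine that quantity asymptotically, including the leading constant, for the independent Rayleigh fading model of section 2. Its order is $\ln^2L/\ln\ln L$, which exceeds the multi-user diversity gain $\ln L$. The scheduler can select strong direct fades and, in the same slot, run about $\ln L/\ln\ln L$ conflicting links whose mutual interference has faded away. The upper bound, proved in section 4, comes from a blind policy that schedules for a fictitious channel and then switches most links off. It allows continuous power control and unequal demands, and it controls the average power as well. Section 5 extends it to routing, and section 6 gives matching networks.

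## 2 Notations and System Model

The links are numbered $l=1,\dots,L$. The receiver of link $l$ is $r(l)$, and the links with $r(l)=v$ form *cell* $v$. In each slot the scheduler assigns powers $\vec P$ and rates $\vec X$. A link is *active* if $P_l>0$. Vector inequalities are componentwise.

The system state $\omega$ is the array of fades $h_{kv}$ from the transmitter of link $k$ to node $v$. The gain from link $k$ to link $l$ is
$$G_{kl}(\omega)=\theta_{kl}\,a_{k,r(l)}\,h_{k,r(l)}.$$
The mean gains $a_{kv}\ge0$ are arbitrary. For distinct links in one cell, $\theta_{kl}\ge0$ is an arbitrary code correlation. In all other cases $\theta_{kl}=1$. We abbreviate $a_l=a_{l,r(l)}$ and $h_l=h_{l,r(l)}$.

**(Fading Assumption)** Each $h_{kv}$ is exponential with mean one. For every set $T$ of links with distinct transmitters, the fades $h_{kv}$, with $k\in T$ and $v$ arbitrary, are independent.

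This covers one independent fade per ordered pair of nodes. Unlike [10], we neither truncate nor round the fades. With fixed noise powers $\xi_l>0$, the interference and the SINR are
$$I_l=\sum_{k\ne l}G_{kl}P_k,\qquad \gamma_l=\frac{a_lh_lP_l}{\xi_l+I_l}.$$

**(Power Constraints)** $0\le P_l\le P_l^{max}$, and the active links have distinct transmitters.

**(Rate Constraints)** $0\le X_l\le R_l(\gamma_l)$, where $R_l$ is continuous, concave, and nondecreasing, with $R_l(0)=0$.

A network has *single reception* if its active links must also have distinct receivers. A network with an independent fade for each ordered pair of links is of this type, since each link can be given its own copy of its receiver. Throughout,
$$c=1/2\ \text{ for single reception},\qquad c=e/4\ \text{ otherwise}.$$

**Remark 1.** In [10] a node may divide its peak power among several links. For linear rates this adds nothing. Let each node independently give all the power it uses to one link, chosen with probability proportional to $P_l$. The mean powers are unchanged, and by Jensen's inequality no mean rate decreases.

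## 3 Scheduling Policies and Achievable Throughputs

A policy $\pi$ chooses a feasible pair $(\vec P,\vec X)$ as a randomized function of $\omega$. It is *blind* if $\vec P$ is independent of $\omega$. A blind policy may still adapt its rates.

Let $\mathcal C_o$ and $\mathcal C_b$ be the sets of throughput vectors $E_\pi(\vec X)$ of all policies and of blind policies. Both are convex and closed downward in the nonnegative orthant. The pairs $(E(\vec P),E(\vec X))$ of blind policies form the convex hull of a compact set, and hence a compact set. The *opportunistic gain* is
$$\mathcal G=\inf\{g\ge1:\ \mathcal C_o\subseteq g\,\mathcal C_b\}.$$

Let $\bar R_l(x)=E\,R_l(hx)$, where $h$ is exponential with mean one. For $g>0$, concavity and monotonicity give $R_l(hx)\ge\min(1,h/g)R_l(gx)$. Since $E\min(1,h/g)=(1-e^{-g})/g\ge1/(1+g)$, we get
$$R_l(gx)\le(1+g)\bar R_l(x).\tag{1}$$

Alone and at peak power, link $l$ has throughput $\hat X_l=\bar R_l(a_lP_l^{max}/\xi_l)$. The *reuse factor* $\chi$ is the least number $\chi\ge1$ with $\hat X/\chi\in\mathcal C_b$. TDMA shows that $\chi\le L$.

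The reuse factor can be far smaller than $L$. Suppose that the links split into $b$ feasible sets, in each of which the mean interference at peak power is at most the noise. Markov's inequality then gives each link throughput at least $\hat X_l/6$ while its set is on, so $\chi\le6b$.

## 4 Blind Emulation of Link Scheduling and Power Control

**Theorem 1.** *(Emulation) There are an absolute constant $\rho_0$ and functions*
$$\Gamma(\rho)=(c+o(1))\frac{\ln^2\rho}{\ln\ln\rho},\qquad \delta(\rho)=(2+o(1))\frac{\ln\ln\rho}{\ln\rho}\qquad(\rho\to\infty),$$
*depending on the network only through $c$, with the following property. For every network of section 2, every policy $\pi$, and every $\rho\ge\rho_0$, some blind policy $\pi'$ satisfies*
$$E_{\pi'}(\vec P)\le\delta(\rho)E_\pi(\vec P),\qquad E_\pi(\vec X)\le\Gamma(\rho)E_{\pi'}(\vec X)+\frac{2\ln\rho}{\rho}\hat X.$$

The idea is that choosing one link out of $\rho$ provides a budget of $\ln\rho$. A direct fade of size $g$ costs $g$, and removing one interferer costs about $\ln\ln\rho$. The blind policy avoids the removed interferers by time sharing.

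We use the parameters
$$\lambda=\ln\rho,\qquad \epsilon=\frac1{\ln\lambda},\qquad \tau=\frac{(\ln\lambda)^4}{\lambda},\qquad \kappa=\ln\frac1{8\tau},\qquad p=\frac{\epsilon^2\tau}2,$$
$$K=\frac{\lambda+\ln(4/\epsilon)+e+2/\epsilon}{\kappa},\qquad n=\Big\lceil\frac{pK}{1-\epsilon}\Big\rceil,\qquad \Gamma=\frac{c\,\kappa\,n(n+2)}{(1-\epsilon)^2p^2},\qquad\delta=\frac2K.$$
Choose $\rho_0$ so that $0<\epsilon\le1/4$ and $\tau\le1/64$ for all $\rho\ge\rho_0$. Since $\kappa\sim\ln\lambda$, $K\sim\lambda/\ln\lambda$, and $pK\to\infty$, the functions $\Gamma$ and $\delta$ have the stated form.

Fix dual variables $\vec\beta\ge0$ and put
$$\hat w_l=\beta_l\hat X_l,\qquad M_v=\sum_{r(l)=v}\hat w_l,\qquad M=\sum_vM_v.$$
Given a state and a feasible $\vec P$, define reduced powers and link weights by
$$Q_l=P_l\min(1,\epsilon h_l),\qquad w_l=\beta_l\bar R_l\Big(\frac{a_lQ_l}{\xi_l+I_l}\Big)\le\hat w_l.$$
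Let $W_v=\sum_{r(l)=v}w_l$ and $W=\sum_vW_v$. Because $h_lP_l=\max(h_l,1/\epsilon)\,Q_l$, inequality (1) yields
$$\vec\beta\cdot\vec X\le\sum_lw_lh_l+\frac2\epsilon W.\tag{2}$$
For $t\ge0$ we write $T_t=\{l:w_l>t\}$ and $V_t=\{v:W_v>t\}$.

### 4.1 Critical Interferers

Consider a cell $v$ with an active link, and let $O_v$ be the set of active links outside it. For $k\in O_v$ put $b_{kv}=a_{kv}P_k$. The out-of-cell interference is $J_v=\sum_{k\in O_v}b_{kv}h_{kv}$. Call $k$ *faded* at $v$ if $h_{kv}\le\tau$. Set $\zeta_{kv}=1$ in that case and $\zeta_{kv}=-1$ otherwise.

**Lemma 1.** *(Critical Sets) There is a set $F_v\subseteq O_v$ such that*

*(a) $\sum_{k\in O_v\setminus F_v}b_{kv}\le2J_v/\tau$;*

*(b) for every $t\ge0$ there is a $\sigma>0$ with*
$$|F_v\cap T_t|\le\sum_{k\in O_v\cap T_t,\ b_{kv}\ge\sigma}\zeta_{kv}.$$

*Proof.* Let $u(\sigma)$ count the unfaded $k\in O_v$ with $b_{kv}\ge\sigma$. Start with $\mathcal A=\emptyset$ and scan the faded links of $O_v$ in order of nonincreasing weight. Add a link to $\mathcal A$ if this preserves
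$$|\{k\in\mathcal A:b_{kv}\ge\sigma\}|\le u(\sigma)\quad\text{for all }\sigma>0.\tag{3}$$
Otherwise put it in $F_v$.

Integrating (3) over $\sigma$ shows that the sum of $b_{kv}$ over $\mathcal A$ is at most the sum over the unfaded links. The latter sum is at most $J_v/\tau$, which proves (a).

If $F_v\cap T_t$ is empty, a large $\sigma$ gives (b). Otherwise, each $k\in F_v\cap T_t$ was rejected because (3) was already an equality at some $\sigma_k\le b_{kv}$. At that moment $\mathcal A\subseteq T_t$. Let $\sigma$ be the least of these $\sigma_k$. The sum in (b) then includes all of $F_v\cap T_t$, at least $u(\sigma)$ members of $\mathcal A$, and at most $u(\sigma)$ unfaded links. □

We call $(k,v)$ a *critical pair* if $k\in F_v$. The total weight of the critical pairs is defined as
$$\Delta=\sum_v\sum_{k\in F_v}\min(w_k,W_v)=\int_0^\infty\sum_{v\in V_t}|F_v\cap T_t|\,dt.\tag{4}$$

### 4.2 The Cost of Favorable Fading

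Fix a set $T$ of links with distinct transmitters and a set $V$ of nodes. A *pattern* is a set of the form
$$\{(k,v)\in T\times V:\ r(k)\ne v,\ a_{kv}P_k\ge\sigma_v\}$$
for some positive numbers $P_k$ and $\sigma_v$. The family of patterns does not depend on $\omega$. Define
$$\Phi(T,V)=(1-\epsilon)\sum_{l\in T}h_l+\kappa\max_{\mathcal H}\sum_{(k,v)\in\mathcal H}\zeta_{kv},$$
where the maximum is over patterns. Lemma 1(b) and (4) give
$$(1-\epsilon)\sum_lw_lh_l+\kappa\Delta\le\int_0^\infty\Phi(T_t,V_t)\,dt.\tag{5}$$

The next lemma limits what continuous power control can add. Its first step is Chow's argument for threshold functions [1].

**Lemma 2.** *For fixed $T$ and $V$, we have $E\,e^{\Phi(T,V)}\le(2/\epsilon)^{|T|}\,2^{|V|}$.*

*Proof.* View patterns as bipartite graphs. We claim that a pattern is determined by its degrees. Suppose that $\mathcal H\ne\mathcal H'$ have equal degrees. Then $\mathcal H\setminus\mathcal H'$ and $\mathcal H'\setminus\mathcal H$ are nonempty and have equal degrees. For the numbers defining $\mathcal H$, the quantity $\ln(a_{kv}P_k/\sigma_v)$ is nonnegative on the first set and negative on the second. When we compare the two sums, the terms in $P_k$ and $\sigma_v$ cancel, leaving
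$$\sum_{\mathcal H\setminus\mathcal H'}\ln a_{kv}>\sum_{\mathcal H'\setminus\mathcal H}\ln a_{kv}.$$
By symmetry the reverse inequality also holds, a contradiction.

Next, $E\,e^{\kappa\zeta_{kv}}\le\tau e^\kappa+e^{-\kappa}\le1/4$. Writing $4^{-|\mathcal H|}$ as the product of $2^{-\deg}$ over all vertices and summing over degree sequences, we get
$$E\max_{\mathcal H}\exp\Big(\kappa\sum_{\mathcal H}\zeta_{kv}\Big)\le\sum_{\mathcal H}4^{-|\mathcal H|}\le2^{|T|+|V|}.$$
The direct fades of $T$ are independent of these cross fades, and each contributes a factor $E\,e^{(1-\epsilon)h_l}=1/\epsilon$. □

We now take a union bound at each weight level. Mohar and Wu [11] used a related union bound over weight-ordered sets for random subgraphs.

**Lemma 3.** *(Budget) There is a function $Z(\omega)$ with $E(Z)\le(\lambda+4)M/\rho$ such that, for every state and every feasible $\vec P$,*
$$(1-\epsilon)\sum_lw_lh_l+\kappa\Delta\le\big(\lambda+\ln(4/\epsilon)+e\big)W+Z.$$

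*Proof.* Let $\nu_v(t)$ count the links of cell $v$ with $\hat w_l>t$. Consider triples $(T,V,j)$, where $j$ assigns to each $v\in V$ an integer $0\le j_v\le\lambda$. Call a triple *$t$-admissible* if

- $T$ has distinct transmitters and $r(T)\subseteq V$;
- $\hat w_l>t$ for all $l\in T$;
- $M_ve^{-j_v}>t$ for all $v\in V$.

Give such a triple the penalty
$$\Psi_t=\sum_{l\in T}\Big(j_{r(l)}+\ln\frac2\epsilon\Big)+\sum_{v\in V}\Big(\lambda-j_v+\ln2+e^{-j_v}\nu_v(t)\Big).$$
Let $Z_t$ be the maximum of $\Phi(T,V)-\Psi_t$ over $t$-admissible triples. The empty triple shows that $Z_t\ge0$.

Bound $e^{Z_t}$ by the sum over triples and apply Lemma 2. For fixed $(V,j)$,
$$\sum_T\prod_{l\in T}e^{-j_{r(l)}}\le\prod_{v\in V}(1+e^{-j_v})^{\nu_v(t)}\le\prod_{v\in V}\exp\big(e^{-j_v}\nu_v(t)\big).$$
This is cancelled by the last term of the penalty. Hence
$$E\,e^{Z_t}\le\prod_v\Big(1+\sum_{0\le j\le\lambda}e^{j-\lambda}\,\mathbf 1\{t<M_ve^{-j}\}\Big).$$
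By Jensen's inequality and $\ln(1+x)\le x$,
$$\int_0^\infty E(Z_t)\,dt\le\sum_v\sum_{0\le j\le\lambda}e^{j-\lambda}M_ve^{-j}\le(\lambda+1)\frac M\rho.$$

Now take a state and a feasible $\vec P$. Let $j_v$ be the largest integer $0\le j\le\lambda$ with $W_v\le M_ve^{-j}$. It exists because $W_v\le M_v$, and maximality gives
$$M_ve^{-j_v}\le e\,(W_v+M_v/\rho).$$
The triple $(T_t,V_t,j)$ is $t$-admissible for every $t$. Its penalty satisfies
$$\int_0^\infty\Psi_t\,dt\le\sum_lw_l\Big(j_{r(l)}+\ln\frac2\epsilon\Big)+\sum_vW_v(\lambda-j_v+\ln2)+\sum_vM_ve^{-j_v}.$$
The terms linear in $j_v$ cancel, so the right side is at most $(\lambda+\ln(4/\epsilon)+e)W+eM/\rho$. By (5), the lemma holds with $Z=eM/\rho+\int_0^\infty Z_t\,dt$. □

Combining (2) with Lemma 3, we find that every policy obeys
$$(1-\epsilon)\,\vec\beta\cdot E_\pi(\vec X)\le\kappa\,E_\pi(KW-\Delta)+(\lambda+4)\frac M\rho.\tag{6}$$

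### 4.3 The Blind Policy

It remains to convert $KW-\Delta$ into blind throughput. For single reception, the next lemma is a weighted form of Turán's bound on independent sets. Charging an edge the weight of its lighter end is a known device; see, for example, [6].

**Lemma 4.** *(Selection) Take any collection of cells, and let $W'$ and $\Delta'$ be $W$ and $\Delta$ restricted to these cells and their links. There is a random set $U$ of their active links such that*

*(a) no critical pair $(k,v)$ has $k\in U$ and $v\in r(U)$;*

*(b) each link lies in $U$ with probability at most $2/n$;*

*(c) $\displaystyle E\sum_{l\in U}w_l\ge\frac{nW'-\Delta'}{c\,n(n+2)}$.*

*Proof.* For (c) it suffices to find numbers $d_l$ with
$$\sum_lw_ld_l\le\Delta',\qquad \Pr(l\in U)\ge\frac{n-d_l}{c\,n(n+2)}.\tag{7}$$

*General case.* Consider each critical pair $(k,v)$ within the collection. If $w_k\le W_v$, let link $k$ yield to cell $v$. Otherwise let every active link of cell $v$ yield to cell $r(k)$. Let $d_l$ count the times that $l$ yields. Then $\sum_lw_ld_l=\Delta'$, and no link yields to its own cell.

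Mark the cells independently with probability $1-e^{-2/n}$. Put an active link $l$ in $U$ if its cell is marked and no cell to which it yields is marked. Then (a) and (b) hold. From $1-e^{-x}\ge x/(1+x)$ and $e^{-x}\ge(2-x)/e$ we obtain
$$\Pr(l\in U)\ge\frac2{n+2}\,e^{-2d_l/n}\ge\frac{4(n-d_l)}{e\,n(n+2)}.$$

*Single reception.* Now $W_{r(l)}=w_l$ for active $l$. Join active links $k$ and $l$ if $(k,r(l))$ or $(l,r(k))$ is critical. Order the links by nonincreasing weight, and let $d_l$ count the earlier neighbors of $l$. Then $\sum_lw_ld_l\le\Delta'$.

Color the links greedily in this order with $n+1$ colors. Leave a link uncolored if its earlier neighbors use every color, which requires $d_l>n$. Choose a pair of distinct colors uniformly at random. Put $l$ in $U$ if its color belongs to the pair and no earlier neighbor has a color in the pair. The set $U$ is independent, which gives (a).

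A colored link is selected by at least $n-d_l$ and at most $n$ of the $n(n+1)/2$ pairs. This gives (b) and (7), the latter being trivial when $d_l>n$. □

**Algorithm 1.** *(Blind Emulation) In every slot:*

1. *Draw a fictitious state with the law of $\omega$, independently of the true state. Run $\pi$ on it, and compute $Q_l$, $w_l$, $I_l$, $J_v$, and $F_v$.*
2. *Sample the cells with active links independently with probability $p$. Retain a sampled cell $v$ if the sum of $b_{kv}$, over those $k\in O_v\setminus F_v$ that lie in sampled cells, is at most $\epsilon J_v$.*
3. *Apply Lemma 4 to the retained cells. Transmit with power $Q_l$ on each $l\in U$, at the largest rate that the true channel permits.*

*Proof of Theorem 1.* The algorithm is a feasible blind policy. Condition on the outcome of step 1. A link is used with probability at most $2p/n\le\delta$, and $Q_l\le P_l$. This gives the power bound.

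Given that $v$ is sampled, Lemma 1(a) bounds the mean of the sum in step 2 by $2pJ_v/\tau=\epsilon^2J_v$. By Markov's inequality, $v$ is then retained with probability at least $1-\epsilon$. Each critical pair involves two different cells. Therefore
$$E(W')\ge(1-\epsilon)pW,\qquad E(\Delta')\le p^2\Delta.$$
Since $(1-\epsilon)n\ge pK$, Lemma 4 yields
$$E\sum_{l\in U}w_l\ge\frac{p^2(KW-\Delta)}{c\,n(n+2)}.\tag{8}$$

Next condition on $U$ as well. Take $l\in U$ and $v=r(l)$. On the true channel, the mean out-of-cell interference at $l$ is at most $\epsilon J_v$, by step 2 and Lemma 4(a). The mean in-cell interference is at most $\epsilon(I_l-J_v)$, because $Q_k\le\epsilon h_kP_k$.

The true interference is thus at most $I_l$ with probability at least $1-\epsilon$, and it is independent of the true direct fade. Hence the conditional mean of $\beta_lX_l$ is at least $(1-\epsilon)w_l$.

Let $\vec x$ be the throughput vector of the algorithm. Averaging (8) over step 1 gives
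$$\vec\beta\cdot\vec x\ge\frac{(1-\epsilon)p^2}{c\,n(n+2)}\,E_\pi(KW-\Delta).$$
We insert this in (6) and use $(\lambda+4)/(1-\epsilon)\le2\lambda$ to obtain
$$\vec\beta\cdot\Big(\Gamma\vec x+\frac{2\lambda}\rho\hat X-E_\pi(\vec X)\Big)\ge0.\tag{9}$$

The blind throughput vectors attainable with average power at most $\delta E_\pi(\vec P)$ form a compact convex set. For each $\vec\beta$ in the unit simplex, we have found a member of this set satisfying (9). By the minimax theorem, a single member satisfies (9) for all such $\vec\beta$. □

**Remark 2.** Theorem 1 also holds when $\pi'$ runs on the static network in which every fade equals one. Replace $\bar R_l$ by $R_l$ throughout, including in $\hat X$. Inequality (1) remains valid, and the true interference equals its mean.

## 5 Routing and Flow Rate Assignments

Consider flows with given sources, destinations, permitted links, and demands $\tilde C=[\tilde C_1\dots\tilde C_J]$. As in [10], flows are conserved on average. A policy therefore supports $\tilde C$ exactly when a multicommodity flow meeting these demands fits within the capacities $E(X_l)$. Indeed, each link can divide its instantaneous rate among the flows in fixed proportions.

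Write $\Gamma'(\rho)=\Gamma(\rho)+2\ln\rho$, which is again $(c+o(1))\ln^2\rho/\ln\ln\rho$. If $\rho\ge\chi$, then $\hat X/\rho\in\mathcal C_b$. Time share the policy of Theorem 1 with a blind policy achieving $\hat X/\rho$, in the ratio $\Gamma:2\ln\rho$. The resulting throughput is at least $E_\pi(\vec X)/\Gamma'$. Scaling the multicommodity flow by the same factor proves the theorem below.

**Theorem 2.** *(Throughput) For every network of section 2 and every $\rho\ge\max(\chi,\rho_0)$, we have $\mathcal G\le\Gamma'(\rho)$. If some policy supports $\tilde C$, then a blind policy supports $\tilde C/\Gamma'(\rho)$ on the same routes.*

Thus networks of bounded reuse factor have bounded opportunistic gain, whatever their size.

### 5.1 Power Efficient Routing

Let $f_o(\tilde C)$ and $f_b(\tilde C)$ be the infima of $\sum_lE(P_l)$ over all policies and over blind policies that support $\tilde C$. For $\rho\ge L$, the vector $\hat X/\rho$ is achieved by giving each link a fraction $1/\rho$ of the slots. Counting the power in the same time sharing, we arrive at the following.

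**Theorem 3.** *(Power) For every network of section 2 and every $\rho\ge\max(L,\rho_0)$,*
$$f_b\Big(\frac{\tilde C}{\Gamma'(\rho)}\Big)\le\delta(\rho)f_o(\tilde C)+\frac{2L\ln\rho}{\rho\,\Gamma'(\rho)}\max_lP_l^{max}.$$

## 6 Extremal Examples

**Theorem 4.** *(Exactness) In the model of section 2, let $L\to\infty$.*

*(a) Fix a common rate function $R$ with $0<R'(0)<\infty$, such as the linear or the Shannon rate. The supremum of $\mathcal G$ over single reception networks with $L$ links is $(1/2+o(1))\ln^2L/\ln\ln L$.*

*(b) For the linear rate, the supremum of $\mathcal G$ over all networks with $L$ links is $(e/4+o(1))\ln^2L/\ln\ln L$.*

The upper bounds follow from Theorem 2 with $\rho=L$. For the lower bounds, note that $\mathcal G$ is at least the ratio of the best opportunistic and blind sum throughputs.

In both examples, all noise powers and peak powers equal one, and the fades are independent across node pairs. We normalize $R'(0)=1$ and add links of zero gain to bring the total to $L$. From now on,
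$$\lambda=\ln L,\qquad A=(\ln\lambda)^2,\qquad\tau_0=\frac1{A\lambda},\qquad\kappa_0=-\ln(1-e^{-\tau_0})\sim\ln\lambda.$$

The opportunistic policies use two thresholds, as in [4]. Suppose that each of $N$ links has $i-1$ designated cross fades, that all the fades involved are independent, and that $i\kappa_0\le\ln N$. A link *qualifies* if its designated fades are at most $\tau_0$ and
$$h_l\ge\ln N-i\kappa_0.\tag{10}$$
Each link qualifies with probability $e^{\kappa_0}/N$. Hence some link qualifies with probability at least $1-\exp(-e^{\kappa_0})\to1$.

For blind policies, the mean sum of SINRs is convex in each transmitter's power. As in [10], it is therefore maximized by powers in $\{0,1\}$. For independent unit exponentials, define
$$\psi_i(a)=E\,\frac1{1+a(h_1+\dots+h_i)}.$$
Then
$$\psi_0(a)=1,\qquad\psi_1(a)\le\frac{\ln(1+a)}a,\qquad\psi_i(a)\le\frac1{a(i-1)}\quad(i\ge2).\tag{11}$$
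The middle bound follows from $a\psi_1(a)=E\ln(1+ah)$ and Jensen's inequality. The last follows from $E[1/(h_1+\dots+h_i)]=1/(i-1)$.

### 6.1 A Downlink

Take $m=\lfloor\ln N/\kappa_0\rfloor$ base stations, each serving $N=\lfloor L/\lambda\rfloor$ users of its own. A user of station $j$ has mean gain $\eta$ from station $j$, mean gain $A$ from each station $i<j$, and zero gain from the others. Suppose first that $R(\gamma)=\gamma$.

Station $j$ serves a qualifying user if it has one, the designated fades being the $j-1$ fades from earlier stations. The interference is at most $mA\tau_0\to0$. By (10), the sum throughput is at least
$$(1-o(1))\,\eta\sum_{j=1}^m(\ln N-j\kappa_0)=(1-o(1))\,\frac{\eta\lambda^2}{2\ln\lambda}.$$
By (11), the sum throughput of a blind policy is at most
$$\eta\sum_{i=0}^{m-1}\psi_i(A)\le\eta\Big(1+\frac{\ln(1+A)+1+\ln m}{A}\Big)=(1+o(1))\,\eta.$$

For general $R$, the blind bound remains valid because $R(\gamma)\le\gamma$. The opportunistic powers do not depend on $\eta$, and $R(\eta x)/\eta$ increases to $x$ as $\eta\downarrow0$. Taking $\eta$ small enough for each $L$ proves (a). □

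**Remark 3.** In this network with linear rates, suppose that the powers depend on the direct fades only. Conditioning on those fades shows that the sum throughput is at most $E\max_lh_l\le1+\ln L$ times the blind optimum. Knowledge of the interfering fades is therefore worth a further factor of at least $(1/2-o(1))\ln L/\ln\ln L$.

### 6.2 An Uplink

Take $m=\lfloor\lambda\rfloor$ base stations, and put
$$d=\Big\lfloor\frac\lambda{2\ln\lambda}\Big\rfloor,\qquad s=\binom{m-1}d,\qquad N=\Big\lfloor\frac L{ms}\Big\rfloor.$$
For large $L$ we have $s\ge A$. Also $\ln s\le d\ln(em/d)=o(\lambda)$, so $\ln N\sim\lambda$.

For each station $v$ and each set $D$ of $d$ other stations, there is a *group* $(v,D)$ of $N$ users with links to $v$. These users have mean gain $\eta$ to $v$, mean gain $A/s$ to each station in $D$, and zero gain elsewhere. Users of one group share a code, so $\theta=1$ between them. Different groups of a cell have orthogonal codes, so $\theta=0$. We choose $\eta$ so large that $L\ln(1+\eta)\le\eta$.

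The opportunistic policy activates one qualifying user in each group that has one, the designated fades being the $d$ fades toward $D$. Each station lies in $D$ for $ds$ groups, so its interference is at most $dA\tau_0\to0$. The threshold (10) is asymptotic to $\lambda/2$. The sum throughput is therefore at least
$$(1-o(1))\,\eta ms\lambda/2.\tag{12}$$

Now fix blind powers in $\{0,1\}$. By (11), groups with two or more active users contribute at most $L\ln(1+\eta)\le\eta$ in total. Call a group *lone* if it has exactly one active user. Let $sx_v$ count the lone groups of cell $v$, and let $sy_v$ count the lone groups whose set $D$ contains $v$. A lone group of cell $v$ has throughput at most
$$\eta\,\psi_{sy_v}(A/s)\le\eta\phi_v,\qquad\text{where }\ \phi_v=\min\Big(1,\frac2{Ay_v}\Big).$$
Here we used (11) when $sy_v\ge2$, and $s\ge A$ otherwise.

We claim that for every $y>0$, the set $B=\{v:y_v\le y\}$ satisfies
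$$\sum_{v\in B}x_v\le1+\frac md\Big(\frac1e+41y\Big).\tag{13}$$
We may assume $q=|B|\ge1$. Fix a member of $B$, and let $D$ be a uniform $d$-subset of the other $m-1$ stations. Then $|D\cap B|$ has mean $z=(q-1)d/(m-1)$, and $q\le1+zm/d$.

The sum of $|D\cap B|$ over all lone groups is at most $syq$. Hence, for any $i>0$,
$$\sum_{v\in B}x_v\le q\Pr(|D\cap B|<i)+\frac{yq}i.$$

If $z\le40$, take $i=1$. The probability is at most $e^{-z}$, and (13) follows from $ze^{-z}\le1/e$ and $q\le41m/d$.

If $z>40$, take $i=z/2$. The Chernoff bound, which is valid for sampling without replacement [9], bounds the probability by $e^{-z/8}$. Now (13) follows from $ze^{-z/8}\le40e^{-5}<1/e$ and $2q/z\le3m/d$.

We integrate over the level sets of $\phi_v$. For levels $u\le1/m$ we use $\sum_vx_v\le m$, and for larger $u$ we use (13) with $y=2/(Au)$. This gives
$$\sum_vx_v\phi_v=\int_0^1\sum_{v:\,\phi_v>u}x_v\,du\le2+\frac md\Big(\frac1e+\frac{82\ln m}A\Big)=(1+o(1))\frac m{ed}.$$
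The blind sum throughput is thus at most $(1+o(1))\,\eta sm/(ed)$. Comparison with (12) yields
$$\mathcal G\ge(1-o(1))\frac{ed\lambda}2=\Big(\frac e4-o(1)\Big)\frac{\lambda^2}{\ln\lambda},$$
which proves (b). □

**Remark 4.** For linear rates, the same order occurs in the simplest geometry. Place $m=\lfloor\lambda/(2\ln\lambda)\rfloor$ downlink stations at one site and $\lfloor L/m\rfloor$ users per station at another, with all mean gains equal to $3$. With $i$ stations on, the blind sum throughput is $3i\,\psi_{i-1}(3)\le3$ by (11), so TDMA is an optimal blind policy. Applying (10) with $i=m$ gives $\mathcal G\ge(1/4-o(1))\ln^2L/\ln\ln L$.

## 7 Conclusions

For independent Rayleigh fading, peak power limits, and linear rates, we have shown that the largest gain from opportunistic scheduling, power control, and routing is $(c+o(1))\ln^2L/\ln\ln L$. The constant is $1/2$ for single reception and $e/4$ when simultaneous reception with code division is allowed. The upper bounds hold for all concave rates when each node transmits on one link at a time, and they depend on the topology only through the reuse factor.

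The results are asymptotic, and our error terms decay slowly. The uplink example uses orthogonal codes. For simultaneous reception with every $\theta_{kl}=1$, our bounds place the constant between $1/2$ and $e/4$ but do not determine it.

## References

[1] C.K. Chow. "On the Characterization of Threshold Functions". In *Proc. Symp. on Switching Circuit Theory and Logical Design*, 1961.

[2] R.L. Cruz and A.V. Santhanam. "Optimal Routing, Link Scheduling and Power Control in Multi-hop Wireless Networks". *IEEE INFOCOM*, 2003.

[3] J. Dams, M. Hoefer, and T. Kesselheim. "Scheduling in Wireless Networks with Rayleigh-Fading Interference". *ACM SPAA*, 2012.

[4] M. Ebrahimi and A.K. Khandani. "Rate-Constrained Wireless Networks with Fading Channels: Interference-Limited and Noise-Limited Regimes". arXiv:0710.5194, 2007.

[5] M. Ebrahimi, M.A. Maddah-Ali, and A.K. Khandani. "Throughput Scaling Laws for Wireless Networks with Fading Channels". arXiv:0707.1912, 2007.

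[6] S. Faour, M. Ghaffari, C. Grunau, F. Kuhn, and V. Rozhoň. "Local Distributed Rounding: Generalized to MIS, Matching, Set Cover, and Beyond". arXiv:2209.11651, 2022.

[7] D. Gesbert and M. Kountouris. "Joint Power Control and User Scheduling in Multicell Wireless Networks: Capacity Scaling Laws". arXiv:0709.2851, 2007.

[8] M.M. Halldórsson and T. Tonoyan. "Wireless Link Capacity under Shadowing and Fading". arXiv:1706.05269, 2017.

[9] W. Hoeffding. "Probability Inequalities for Sums of Bounded Random Variables". *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

[10] Y.-H. Lin and R.L. Cruz. "Opportunistic Link Scheduling, Power Control, and Routing for Multi-hop Wireless Networks over Time Varying Channels". Manuscript, University of California, San Diego, July 2005.

[11] B. Mohar and H. Wu. "Fractional Chromatic Number of a Random Subgraph". arXiv:1807.06285, 2018.

[12] P. Viswanath, D.N.C. Tse, and R. Laroia. "Opportunistic Beamforming Using Dumb Antennas". *IEEE Trans. Inform. Theory*, 48(6):1277–1294, 2002.
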